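\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\opn}[1]{\|#1\|_{\infty\to1}}

\begin{document}
\begin{frontmatter}
\title{Shared Infrastructure under Heterogeneous Risk Aversion:
Exact Worst-Case Uniqueness Thresholds for Take-or-Pay Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

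\begin{abstract}
\noindent An infrastructure provider installs and prices capacity, which $N\ge2$
firms with mean--CVaR preferences reserve under take-or-pay contracts. We assume
that (i)~revenues are concave and tariffs convex; (ii)~operational costs have
curvature at least $Q>0$; and (iii)~marginal congestion costs have partial
derivatives bounded in absolute value by $G$. Sakr, Araldo, Ba\c{s}ar and Chahed
proved that the firms' variational equilibrium is unique when $Q/G$ exceeds a
constant that diverges as risk attitudes spread apart.

We determine the best constant $\xi^*$: all instances obeying these bounds have a
unique variational equilibrium if and only if $Q>\xi^*G$. For one shared
capacity, $\xi^*$ has a closed form and lies between $N$ and $2N-2$ for every
risk profile. It is strictly below the earlier constant unless all firms are
equally risk-averse. The characterization covers nonmonotone games, nonsmooth
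revenues, and any finite system of linear capacity constraints. The same
threshold decides whether all instances have a Stackelberg equilibrium for a
conservative leader, when general tariffs and investment costs are allowed. For
one capacity, we also show that congestion common to all firms does not raise the
threshold, and we give an exact test for uniqueness under all risk profiles when
the congestion bounds are firm-specific.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\noindent Edge servers, charging stations and storage facilities are built long
before their users know what they will earn. Under a take-or-pay contract, each
firm reserves capacity in advance and pays for it whatever happens later. The
Infrastructure Provider (InP) can then base its investment on these reservations,
provided that it can predict them. Since firms congest one another and compete
for the same capacity, prediction requires their equilibrium to be unique.

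\citet{sakr} model this situation as a Stackelberg game. Firm $i$ maximizes its
expected profit minus $\beta_i\ge0$ times the Conditional Value-at-Risk (CVaR) of
its loss. Let $Q$ bound the curvature of operational costs from below, and let
$G$ bound the sensitivities of marginal congestion costs. Their main theorem
states that the variational equilibrium (VE) of the $N$ firms is unique if
\begin{equation}\label{eq:old}
Q>\xi^{\rm S}G,\qquad
\xi^{\rm S}:=\frac N2+\frac{\sum_j(1+\beta_j)}{2\min_i(1+\beta_i)}.
\end{equation}
They deduce that a Stackelberg equilibrium (SE) exists. However, one very
cautious firm makes $\xi^{\rm S}$ arbitrarily large. This is unavoidable for any
proof that relies on monotonicity of the game
(Proposition~\ref{prop:compare}). We show that the true requirement stays
bounded, and we compute it.

All our results assume concave revenues, convex tariffs, and twice continuously
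differentiable firm-side costs that are convex in the firm's own commitment
(Assumption~\ref{ass:main}).
\begin{itemize}
\item We find the exact threshold $\xi^*$ for uniqueness of the VE
(Theorem~\ref{thm:main}). Call $1/(1+\beta_i)$ the \emph{risk tolerance} of firm
$i$, and let $\sigma_k$ be the share of total risk tolerance held by the $k$ most
tolerant firms. For one shared capacity,
\begin{equation}\label{eq:closed}
\xi^*=N+\max_{1\le k\le N/2}(N-2k)(2\sigma_k-1)^+\ \le\ 2N-2 .
\end{equation}
\item The theorem covers any finite system of linear capacity constraints. For
each system we compute the supremum of the threshold over all risk profiles,
which is finite (Proposition~\ref{prop:uniform}).
\item For one capacity, we show that a common congestion term of any size can be
added without raising the threshold (Theorem~\ref{thm:common}). With
firm-specific bounds, we characterize uniqueness under all risk profiles by
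diagonal dominance of a Leontief inverse (Theorem~\ref{thm:network}).
\item We prove that $\xi^*$ is also the exact threshold for the existence of an
SE, when the leader plans for the worst VE and general tariffs and investment
costs are allowed (Theorem~\ref{thm:se}). For one capacity and a linear tariff,
$Q>NG$ suffices for existence (Proposition~\ref{prop:compute}).
\end{itemize}
Exactness refers to the class of all instances obeying the given bounds. A
particular instance below the threshold may still have a unique VE.

After positioning the results in \S\ref{sec:related}, we formulate and analyze
the game in \S\ref{sec:model}. Computation is treated in \S\ref{sec:comp},
examples in \S\ref{sec:mec}, and open directions in \S\ref{sec:conclusion}. The
appendices give complete versions of all proof sketches.

\section{Related Work and Positioning}\label{sec:related}
Three lines of research bear on our results.

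\paragraph{\textbf{Games with Shared Constraints}}
\citet{rosen} introduced normalized equilibria and proved their uniqueness under
diagonal strict concavity; see \citet{ffp} for the variational formulation. The
closest work is \citet{sakr}. We take from it the model, the reduction of CVaR by
translation invariance, the passage from uniqueness to existence of an SE, and
the price-grid procedure. \citet{yin} study nonmonotone games in which players
bear scaled copies of one congestion metric. They prove local uniqueness, and
global uniqueness under affine restrictions. Our congestion costs may be
nonlinear and may differ arbitrarily across firms within the derivative bounds.

\paragraph{\textbf{Uniqueness beyond Monotonicity}}
Tests based on $P$-functions apply to Cartesian strategy sets \citep{fp,parise}.
The example in \S\ref{sec:mec} shows that they do not extend to a shared
capacity. Coherent orientation \citep{robinson} and index theory \citep{simsek}
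do apply to coupled sets, and they motivate our face-by-face analysis. They test
a given mapping, whereas we compute the worst case over a class. For atomic
splittable congestion games with private strategy sets, \citet{harksa}
characterizes the cost classes, closed under positive affine transformations,
that guarantee uniqueness. In that setting the condition coincides with strict
monotonicity. \citet{harksb} proves uniqueness for private polymatroid strategy
sets. Neither result concerns a shared constraint.

\paragraph{\textbf{Weighted Projections and Iterative Methods}}
Diagonally weighted projections onto a fixed subspace are uniformly bounded
\citep{dikin,stewart,todd}, because they are convex combinations of finitely many
basic projections \citep{bental}. We use this known representation in
Proposition~\ref{prop:uniform}. Freezing the coupling term and solving a
separable problem is also a classical scheme \citep{pangchan}. Our contribution
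is to find the worst-case contraction factor of this scheme in the $\ell_1$ norm
and to show that uniqueness can fail as soon as that factor reaches one.

Table~\ref{tab:position} compares the guarantees.
\begin{table}[ht]
\centering\small
\caption{Uniqueness guarantees for one shared capacity.}\label{tab:position}
\begin{tabular}{lccc}
\toprule
Approach & Constant & Bounded in $\beta$ & Exact for every $\beta$\\
\midrule
\citet{sakr} & $\xi^{\rm S}$ & no & no\\
Best monotonicity bound & $\xi^{\rm mon}$ & no & no\\
Theorem~\ref{thm:main} & $\xi^*$ & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\section{System Model and Stackelberg Game}\label{sec:model}
\subsection{System Overview and Notation}
The firms are $\cN=\{1,\dots,N\}$, with $N\ge2$, and the time slots are
$t=1,\dots,T$. There are $R$ resources. One unit committed by firm $i$ consumes
$A_{ri}\ge0$ units of resource $r$, and $A$ has no zero column. The InP selects
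capacities and a price parameter
$(C,\theta)\in\mathcal Y:=[0,\overline C]^R\times[0,\overline\theta]$. In each
slot, commitments must lie in the polytope
\[
X(C):=\{h\in\R_+^N: Ah\le C\}.
\]
The case of \emph{one capacity}, $A=\one^\top$, is the model of \citet{sakr}.

We write $b_i:=1+\beta_i$, $w_i:=1/b_i$, $B:=\mathrm{diag}(b)$, and
$v(\cU):=\sum_{i\in\cU}v_i$. The spectral radius of a matrix $M$ is $\rho(M)$,
and
\[
\opn M:=\max_{\|y\|_\infty\le1}\|My\|_1=\max_{y,z}z^\top My,
\]
where the last maximum is over vectors with entries $\pm1$.

\subsection{Stackelberg Game Formulation}
\subsubsection{Follower Game}
In slot $t$, firm $i$ earns a random revenue $r_i^t(h_i)$ and pays the tariff
$p_\theta(h_i)$. It also bears an operational cost $q_i^t(h_i)$ and a congestion
cost $g_i^t(h)$. Its profit is $\Pi_i^t=r_i^t-p_\theta-q_i^t-g_i^t$, and it
maximizes
\[
\sum_t\bigl(\mathbb E[\Pi_i^t]-\beta_i\CVaR_{\alpha_i}(-\Pi_i^t)\bigr),
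\qquad \alpha_i\in(0,1).
\]
Here $\CVaR_\alpha(Z)=\min_c\{c+\mathbb E[(Z-c)^+]/(1-\alpha)\}$ \citep{ru}. This
functional is convex, nondecreasing and Lipschitz on $L^1$, and it commutes with
the addition of constants.

\begin{assumption}\label{ass:main}
\textup{(i)} Each realization of $r_i^t$ is continuous and concave on $\R_+$, and
$r_i^t(h)$ is integrable for each $h$.
\textup{(ii)} The tariff $p_\theta(h)\ge0$ is jointly continuous and convex in
$h$.
\textup{(iii)} The functions $q_i^t$ and $g_i^t$ are $C^2$, with
$\inf(q_i^t)''>0$, and $q_i^t+g_i^t$ is convex in $h_i$.
\end{assumption}

This assumption is in force throughout. Unlike \citet{sakr}, we need neither
differentiable revenues nor a density for the losses.

The slots decouple, so we usually omit $t$. The disutility of firm $i$ in a slot
is $b_i\bigl(u_i(h_i)+g_i(h)\bigr)$, where
\[
u_i(h):=w_i\bigl(-\mathbb E[r_i(h)]+\beta_i\CVaR_{\alpha_i}(-r_i(h))\bigr)
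+p_\theta(h)+q_i(h).
\]
The function $u_i-q_i$ is convex because CVaR is convex and nondecreasing. For
$0\le h\le n$, concavity gives $|r_i(h)|\le|r_i(0)|+2|r_i(n)|+|r_i(2n)|$. By
dominated convergence, $u_i$ is therefore continuous in $(h,\theta)$. Define the
marginal congestion cost $e_i:=\partial g_i/\partial h_i$ and the allocation map
\begin{equation}\label{eq:S}
S(v):=\operatorname*{arg\,min}_{h\in X(C)}\ \sum_i b_i\bigl(u_i(h_i)-v_ih_i\bigr),
\qquad v\in\R^N .
\end{equation}
The minimizer is unique by strong convexity.

\begin{definition}
A commitment profile is a VE if $h=S(-e(h))$ in every slot.
\end{definition}
For differentiable data, the optimality condition of \eqref{eq:S} turns this
into
\begin{equation}\label{eq:VI}
h\in X(C),\qquad
\sum_i b_i\bigl(u_i'(h_i)+e_i(h)\bigr)(\tilde h_i-h_i)\ge0
\quad\text{for all }\tilde h\in X(C).
\end{equation}
This is the definition used by \citet{sakr}.

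\subsubsection{Leader Problem and Stackelberg Equilibrium}
Let $\Cost(C)$ be a continuous investment cost. Let $\Rev(C,\theta)$ be the least
value of $\sum_{t,i}p_\theta(h_i^t)$ over the VEs at $(C,\theta)$.

\begin{definition}\label{def:se}
An SE consists of a maximizer of $\Rev-\Cost$ on $\mathcal Y$ and a VE attaining
$\Rev$ at that point.
\end{definition}
This is the conservative notion of \citet{basar}. It agrees with the SE of
\citet{sakr} when the VE is unique, and it is one of the two formulations they
propose otherwise.

\subsection{Stackelberg Equilibrium Analysis}
\subsubsection{Existence of a Variational Equilibrium}
\begin{proposition}\label{prop:exist}
The map $S$ is continuous in $(v,C,\theta)$. For every leader decision, the set
of VEs is nonempty and compact, and every VE is a generalized Nash equilibrium.
\end{proposition}
\begin{proof}
The correspondence $X$ is bounded and has a closed graph. If $C^n\to C$ and
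$h\in X(C)$, multiply $h$ by the least of $1$ and the ratios $C_r^n/C_r$ with
$C_r>0$. This gives points of $X(C^n)$ that converge to $h$. Hence $X$ is
continuous, and so is $S$ by Berge's maximum theorem. By Brouwer's theorem,
$h\mapsto S(-e(h))$ has a fixed point in $X(C)$, and its fixed points form a
closed set.

At a VE $h$, the function $s\mapsto u_i(s)+e_i(h)s$ has a nonnegative one-sided
derivative at $h_i$ in each direction feasible for firm $i$. The convex function
$s\mapsto u_i(s)+g_i(s,h_{-i})$ has the same one-sided derivatives there. Thus
$h_i$ is a best response.
\end{proof}

\subsubsection{Uniqueness of the Variational Equilibrium}
Fix $A$, $\beta$, $Q>0$ and $G\ge0$. A \emph{$(Q,G)$-instance} is any choice of
the remaining data such that, on the nonnegative orthant,
\begin{equation}\label{eq:bounds}
(q_i^t)''\ge Q,\qquad
\Bigl|\frac{\partial^2g_i^t}{\partial h_i\,\partial h_j}\Bigr|\le G
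\qquad\text{for all }i,j,t.
\end{equation}
For a set $I$ of resources and a set $J$ of firms, both possibly empty, let
\[
L_{I,J}:=\{x\in\R^N:(Ax)_r=0\ (r\in I),\ x_j=0\ (j\in J)\}.
\]
These are the reallocations that preserve the loads in $I$ and the commitments in
$J$. Let $P_L$ be the orthogonal projection onto a subspace $L$ for the inner
product $x^\top By$, and define
\begin{equation}\label{eq:xi}
\xi^*=\xi^*(A,\beta):=\max_{I,J}\opn{P_{L_{I,J}}}.
\end{equation}
Taking $I=J=\emptyset$ shows that $\xi^*\ge N$.

\begin{theorem}\label{thm:main}
Fix $A$, $\beta$, $Q>0$ and $G\ge0$.
\begin{enumerate}
\item[\textup{(i)}] If $Q>\xi^*G$, every $(Q,G)$-instance has exactly one VE for
every $(C,\theta)\in\mathcal Y$.
\item[\textup{(ii)}] If $Q\le\xi^*G$, some $(Q,G)$-instance with affine revenues,
a linear tariff and quadratic costs has a continuum of VEs for some $(C,\theta)$.
\item[\textup{(iii)}] For one capacity, $\xi^*$ is given by \eqref{eq:closed},
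where $\sigma_k$ is the sum of the $k$ largest $w_i$ divided by $w(\cN)$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
Approximate $u_i-\frac Q2h^2$ by piecewise linear convex functions. Then $S$ is
piecewise affine with linear parts $P_L/Q$. It follows that $h\mapsto S(-e(h))$
has $\ell_1$ Lipschitz constant at most $\xi^*G/Q$. Conversely, sign vectors
$y,z$ attaining \eqref{eq:xi} yield the congestion matrix $-(Q/\xi^*)yz^\top$,
for which a segment of direction $P_Ly$ consists of VEs. For one capacity the
projections are explicit. The full proof is in \ref{app:main}.
\end{proof}

For one capacity, the instance in (ii) satisfies all the regularity and convexity
assumptions of \citet{sakr}. Hence \eqref{eq:closed} cannot be improved within
their model. The formula also has a simple reading: heterogeneity raises the
threshold above $N$ exactly when a strict minority of the firms holds a strict
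majority of the risk tolerance.

We next compare $\xi^*$ with the best constant that monotonicity can deliver.

\begin{proposition}\label{prop:compare}
Let $\xi^{\rm mon}:=\frac12\bigl(N+\sqrt{b(\cN)w(\cN)}\bigr)$. If
$Q>\xi^{\rm mon}G$, the mapping in \eqref{eq:VI} is strongly monotone for every
differentiable $(Q,G)$-instance. If $Q<\xi^{\rm mon}G$, it is nonmonotone for
some such instance. Moreover $\xi^*\le\xi^{\rm mon}\le\xi^{\rm S}$, and the last
inequality is strict unless all $\beta_i$ are equal.
\end{proposition}
\begin{proof}
For $x=h-\tilde h$, the inner product of $x$ with the increment of the mapping is
at least $Qx^\top Bx-G(b^\top|x|)(\one^\top|x|)$. Put $y=B^{1/2}|x|$,
$c=B^{1/2}\one$ and $d=B^{-1/2}\one$. The bound becomes
$Q\|y\|_2^2-G(c^\top y)(d^\top y)$. The largest eigenvalue of
$(cd^\top+dc^\top)/2$ is $(c^\top d+\|c\|_2\|d\|_2)/2=\xi^{\rm mon}$, with the
positive eigenvector $c/\|c\|_2+d/\|d\|_2$. This proves the first claim. For the
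second, take $u_i''=Q$ and $e(h)=-\min\{G,Q\}\one\one^\top h$, and let $B^{1/2}x$
be a small positive multiple of this eigenvector.

Strong monotonicity implies uniqueness, so Theorem~\ref{thm:main}(ii) gives
$\xi^*\le\xi^{\rm mon}$. Finally,
$w(\cN)\le N/\min_ib_i\le b(\cN)/(\min_ib_i)^2$, with equality only for constant
$b$.
\end{proof}

The constant $\xi^{\rm mon}$ is unbounded in $\beta$. In contrast, $\xi^*$ is
bounded for every fixed resource system.

\begin{proposition}\label{prop:uniform}
For every $A$,
\begin{equation}\label{eq:uniform}
\sup_{\beta\ge0}\xi^*(A,\beta)
=\max_{I,K}\Bigl\{N-|K|+\opn{A_{IK}^{-1}A_{IK^c}}\Bigr\}.
\end{equation}
The maximum is over the nonsingular square submatrices $A_{IK}$, and the empty
submatrix contributes $N$. The value is $2N-2$ for one capacity. It is at most
$2N-2$ if the rows of $A$ are indicators of sets that are pairwise nested or
disjoint. It is at most $(N+1)^2/4$ if $A$ is totally unimodular.
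\end{proposition}
\begin{proof}[Proof sketch]
Each $P_L$ is a convex combination of basic projections that do not depend on
$\beta$, and extreme risk profiles isolate each of them. See \ref{app:uniform}.
\end{proof}

For one capacity, more information on congestion gives two refinements. The first
shows that only deviations from a common congestion level need to be small.

\begin{theorem}\label{thm:common}
Consider one capacity. Suppose that $(q_i^t)''\ge Q$ and, for some $\gamma\ge0$,
that $|\partial^2g_i^t/\partial h_i\partial h_j-\gamma|\le G$ for all $i,j,t$. If
$Q>\xi^*G$, the VE is unique for every $(C,\theta)$.
\end{theorem}

The second allows each pair of firms its own bound.

\begin{theorem}\label{thm:network}
Consider one capacity. Fix $Q_i>0$ and $G_{ij}\ge0$, and set
$\Gamma_{ij}:=G_{ij}/Q_i$. The following statements are equivalent.
\begin{enumerate}
\item[\textup{(i)}] The VE is unique for all $\beta\ge0$, all $(C,\theta)$, and
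all instances with $(q_i^t)''\ge Q_i$ and
$|\partial^2g_i^t/\partial h_i\partial h_j|\le G_{ij}$.
\item[\textup{(ii)}] $\rho(\Gamma)<1$, and $\Lambda:=(\Id-\Gamma)^{-1}$ satisfies
$\sum_{i\ne k}\Lambda_{ik}\le\Lambda_{kk}$ for every $k$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch for Theorems~\ref{thm:common} and~\ref{thm:network}]
Two VEs can be ordered so that one has both the weakly higher shadow price and
the weakly higher total commitment. In each case, subtracting their optimality
conditions contradicts this ordering. If (ii) fails, we construct a segment of
VEs. See \ref{app:refine}.
\end{proof}

Leontief inverses are familiar from network games \citep{ballester}. Here
$\Lambda_{ik}/\Lambda_{kk}$ bounds the response of firm $i$ to a unit change by
firm $k$. Condition (ii) says that the other firms together can never more than
offset such a change.

\subsubsection{Leader Problem Analysis and Stackelberg Equilibrium Existence}
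\begin{theorem}\label{thm:se}
Fix $A$, $\beta$, $Q>0$ and $G\ge0$. Every $(Q,G)$-instance has an SE in the
sense of Definition~\ref{def:se} if and only if $Q>\xi^*G$.
\end{theorem}
\begin{proof}[Proof sketch]
Above the threshold, the unique VE depends continuously on the leader's decision.
Otherwise, we arrange that a segment of VEs collapses to its most profitable
endpoint when $\theta$ leaves zero. The leader's objective then jumps, and its
supremum need not be attained. See \ref{app:se}.
\end{proof}

It is well known that a conservative leader may lack an optimal decision
\citep{lucchetti}; the theorem locates where this becomes possible. Our
counterexample uses a nonlinear tariff with a fixed fee, and an investment cost
that need not be monotone. Both are admissible in the general model of
\citet{sakr}. Linear tariffs are treated in Proposition~\ref{prop:compute}.

\section{Equilibrium Characterization and Computation}\label{sec:comp}
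\subsection{Logarithmic Revenues and Quadratic Costs}
For their computations, \citet{sakr} use one capacity, revenues
$a_i^t\ln(1+h_i)$, the tariff $\theta h_i$, and firm-side costs
$\frac\delta2h_i^2+\gamma h_i\sum_{j\ne i}h_j$ with $\delta>0$ and $\gamma\ge0$.
Their uniqueness condition is $\delta>\xi^{\rm S}\gamma$, where
$\xi^{\rm S}\ge N$.

\begin{corollary}\label{cor:log}
Fix any $N\ge2$ and $\beta$. In this model, the VE is unique for all positive
integrable coefficients $a_i^t$ and all $C,\theta\ge0$ if and only if
$\delta\ge\gamma$.
\end{corollary}
\begin{proof}
Let $\bar a_i:=w_i(\mathbb E[a_i]-\beta_i\CVaR_{\alpha_i}(-a_i))>0$. Condition
\eqref{eq:VI} does not depend on how the cost is split between $q_i$ and $g_i$.
Moving $\gamma h_i^2/2$ into $g_i$ gives $e_i(h)=\gamma\one^\top h$ and
\[
u_i(h)=-\bar a_i\ln(1+h)+\theta h+\tfrac12(\delta-\gamma)h^2 .
\]
If $\delta\ge\gamma$, each $u_i$ is strongly convex on $[0,C]$. The proof of
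Theorem~\ref{thm:common} uses $Q$ only as such a modulus, so it applies with
$G=0$.

If $\delta<\gamma$, choose $C,\theta>0$ with $\theta+\delta(1+C)\le\gamma$, and
scale the coefficients so that $\bar a_i=(1+C)(\theta+\delta C)$ for all $i$. Let
any one firm take the whole capacity. Its marginal disutility is zero, and that
of each other firm $j$ is $b_jC(\gamma-\theta-\delta(1+C))\ge0$. This gives $N$
distinct VEs.
\end{proof}

The mechanism behind sufficiency in this special case is known. It is close to
the affine result of \citet{yin}, and the monotonicity lemma behind the bisection
method of \citet{sakr} already needs only $\delta>\gamma$.

\subsection{Procedure to Approximate the Stackelberg Equilibrium}
\begin{proposition}\label{prop:compute}
Consider a $(Q,G)$-instance.
\begin{enumerate}
\item[\textup{(i)}] If $Q>\xi^*G$, the iteration $h^{(n+1)}=S(-e(h^{(n)}))$,
started in $X(C)$, satisfies
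$\|h^{(n)}-h^*\|_1\le(\xi^*G/Q)^n\|h^{(0)}-h^*\|_1$, where $h^*$ is the VE.
\item[\textup{(ii)}] For one capacity, $p_\theta(h)=\theta h$ and $Q>NG$, an SE
exists for every $\beta$. Optimizing $C$ at each point of a uniform price grid on
$[0,\overline\theta]$ with mesh at most $2\eta/\ell$ gives the leader an
optimality gap of at most $\eta$, where
$\ell:=T\bigl(\overline C+\overline\theta N/(Q-NG)\bigr)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) follows from the contraction estimate \eqref{eq:contract}.

For (ii), replace $X(C)$ by $\R^N_+$ in \eqref{eq:S}. The $i$th coordinate of the
minimizer is then a $1/Q$-Lipschitz function of $v_i-\theta$. The resulting
iteration contracts in $\ell_1$ with factor $NG/Q$. Its fixed point
$\hat h^t(\theta)$ is therefore $N/(Q-NG)$-Lipschitz in $\theta$, and so is
$\hat s^t(\theta):=\one^\top\hat h^t(\theta)$. A VE with slack capacity equals
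$\hat h^t(\theta)$, and $\hat h^t(\theta)$ is a VE whenever it is feasible. Since
a VE exists,
\[
\Rev(C,\theta)=\theta\sum_t\min\{\hat s^t(\theta),C\}.
\]
This function is continuous, so an SE exists. It is also $\ell$-Lipschitz in
$\theta$, uniformly in $C$, and every price lies within $\eta/\ell$ of a grid
point.
\end{proof}
Each step in (i) solves one separable convex program. Part (ii) extends the grid
procedure of \citet{sakr} to general revenues and costs, including cases with
several VEs.

\section{Application to Mobile Edge Computing (MEC)}\label{sec:mec}
\paragraph{\textbf{Impact of risk preferences}}
In the MEC study of \citet{sakr}, service providers range from risk-neutral
($\beta_i=0$) to extremely risk-averse ($\beta_i>10$). Table~\ref{tab:values}
evaluates the three formulas for some illustrative profiles. If edge sites share
aggregation links arranged in a tree, and each provider uses one site, then the
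capacity constraints are nested or disjoint. Proposition~\ref{prop:uniform} shows
that $Q>(2N-2)G$ still suffices.

\begin{table}[ht]
\centering\small
\caption{Value that $Q/G$ must exceed, for one capacity.}\label{tab:values}
\begin{tabular}{lrrr}
\toprule
Risk profile $\beta$ & $\xi^{\rm S}$ & $\xi^{\rm mon}$ & $\xi^*$\\
\midrule
$(0,1,2)$ & 4.50 & 3.16 & 3.09\\
$(0,11,11)$ & 14.00 & 4.20 & 3.71\\
five firms at $0$, five at $11$ & 37.50 & 14.38 & 10.95\\
five firms at $0$, five at $99$ & 257.50 & 30.25 & 11.17\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{\textbf{Multiplicity caused by the capacity}}
Let $\beta=(0,3,3)$, so that $\xi^*=10/3$. Take $u_i''=Q=10$ and
$\nabla e=-3yy^\top$ with $y=(1,-1,-1)^\top$, so that $G=3$. The Jacobian
$B(10\,\Id-3yy^\top)$ is strictly row diagonally dominant. Since $Q>NG$, the game
without a capacity constraint has a unique equilibrium. Yet the Jacobian maps the
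reallocation $(2,-1,-1)^\top$ to $(8,8,8)^\top$. When all firms are active and
the shadow price is positive, a change in that price absorbs this reallocation,
and the VEs contain a segment.

\section{Conclusion}\label{sec:conclusion}
We have determined exactly which curvature bounds guarantee a unique VE, and a
conservative SE, in the risk-aware take-or-pay game. For one capacity,
heterogeneous risk aversion raises the required ratio $Q/G$ by a factor of less
than two. Our analysis assumes one scalar commitment per firm and slot.
Vector-valued commitments and risk measures that couple the slots remain open.

\appendix
\section{Step-by-Step Proof of Theorem~\ref{thm:main}}\label{app:main}
We first bound the sensitivity of the allocation map.

\begin{lemma}\label{lem:lip}
If $q_i''\ge Q$ for all $i$, then
$\|S(v)-S(\tilde v)\|_1\le(\xi^*/Q)\|v-\tilde v\|_\infty$.
\end{lemma}
\begin{proof}
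Choose $\bar h>0$ with $X(C)\subset[0,\bar h]^N$. Write
$u_i(h)=\frac Q2h^2+f_i(h)$, where $f_i$ is convex and continuous.

\emph{Step 1: points with the same pattern.} Suppose first that each $f_i$ is
piecewise linear on $[0,\bar h]$, with finitely many nodes that include $0$ and
$\bar h$. The \emph{pattern} of $v$ records the set $I$ of constraints
$(Ah)_r\le C_r$ that are tight at $S(v)$. It also records, for each $i$, the node
or the open cell containing $S_i(v)$. Let $J$ be the set of firms at nodes, and
let $L=L_{I,J}$.

For $x\in L$, the points $S(v)\pm\varepsilon x$ are feasible for small
$\varepsilon$, and the objective is differentiable along $x$. Hence
\[
\sum_{i\notin J}b_i\bigl(QS_i(v)+f_i'(S_i(v))-v_i\bigr)x_i=0 .
\]
Let $\tilde v$ have the same pattern. Then $S(v)-S(\tilde v)\in L$, and the
slopes $f_i'$ agree. Subtracting the two identities gives
$Q(S(v)-S(\tilde v))=P_L(v-\tilde v)$. The claimed bound therefore holds for such
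pairs.

\emph{Step 2: arbitrary pairs.} Let $\phi(\tau):=S(v+\tau(\tilde v-v))$, which is
continuous, and let $c:=(\xi^*/Q)\|v-\tilde v\|_\infty$. Let $\tau^*$ be the
largest $\tau\in[0,1]$ with $\|\phi(\tau)-\phi(0)\|_1\le c\tau$. Suppose that
$\tau^*<1$. There are finitely many patterns, so one of them occurs along a
sequence $\tau_n\downarrow\tau^*$ in $(\tau^*,1]$. Step 1 and continuity give
$\|\phi(\tau_1)-\phi(\tau^*)\|_1\le c(\tau_1-\tau^*)$. By the triangle
inequality, this contradicts the maximality of $\tau^*$. Thus $\tau^*=1$.

\emph{Step 3: general $f_i$.} The piecewise linear interpolants of $f_i$ on
uniform grids are convex and converge uniformly on $[0,\bar h]$. Since $X(C)$ is
compact and \eqref{eq:S} has a unique minimizer, the corresponding minimizers
converge to $S(v)$. The bound passes to the limit.
\end{proof}

\paragraph{\textbf{Proof of part (i)}}
By \eqref{eq:bounds}, $\|e(h)-e(\tilde h)\|_\infty\le G\|h-\tilde h\|_1$.
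Lemma~\ref{lem:lip} gives
\begin{equation}\label{eq:contract}
\|S(-e(h))-S(-e(\tilde h))\|_1\le\frac{\xi^*G}{Q}\|h-\tilde h\|_1 .
\end{equation}
For $Q>\xi^*G$ this is a contraction of $X(C)$, so it has exactly one fixed
point. \qed

\medskip
The next lemma supplies our counterexamples to uniqueness.

\begin{lemma}\label{lem:realize}
Let $D=\mathrm{diag}(Q_1,\dots,Q_N)$ with $Q_i>0$, and let $E$ be a matrix with
$E_{ii}\ge-Q_i$. Suppose that $0\ne x\in L=L_{I,J}$ and that $B(D+E)x$ is
orthogonal to $L$ in the Euclidean sense. Then some instance with $q_i''=Q_i$,
$\nabla e=E$, affine revenues and a linear tariff has a segment of VEs.
\end{lemma}
\begin{proof}
The orthogonal complement of $L$ is spanned by the rows of $A$ in $I$ and the
unit vectors in $J$. Hence
\begin{equation}\label{eq:mult}
-B(D+E)x=A^\top\hat\lambda-\hat\nu,
\end{equation}
with $\hat\lambda$ supported on $I$ and $\hat\nu$ on $J$.

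Set $h_i^0=0$ for $i\in J$ and $h_i^0=i$ otherwise. Set $C_r^0=(Ah^0)_r$ for
$r\in I$ and $C_r^0=(Ah^0)_r+1$ otherwise, and take $\overline C\ge\max_rC^0_r$.
Use one slot, the tariff $p_\theta(h)=\theta h$, any fixed $\theta^0$, and
\[
q_i(h)=\tfrac12Q_ih^2,\qquad
g_i(h)=c_0\one^\top h+h_i(Eh)_i-\tfrac12E_{ii}h_i^2,\qquad
r_i(h)=a_ih+\epsilon_i .
\]
Here $\epsilon_i$ is lognormal, $c_0$ is a constant, and
\begin{equation}\label{eq:a}
a_i:=Q_ih_i^0+p_{\theta^0}'(h_i^0)+e_i(h^0)+w_i(A^\top\one_I-\one_J)_i,
\end{equation}
where $\one_I$ and $\one_J$ are indicator vectors. Then $e(h)=c_0\one+Eh$, and
$q_i+g_i$ is convex in $h_i$. For large $c_0$, all $a_i$ are positive, and each
$g_i$ is nonnegative and increasing in every commitment on the feasible region.

By the Karush--Kuhn--Tucker conditions, a feasible point $h\in h^0+L$ equals
$S(v)$ at capacity $C^0$ whenever
\begin{equation}\label{eq:kkt}
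B(v-u'(h))=A^\top\lambda-\nu
\end{equation}
for some $\lambda\ge0$ supported on $I$ and $\nu\ge0$ supported on $J$. Take
$\theta=\theta^0$, $h=h^0+\tau x$ and $v=-e(h)$. By \eqref{eq:mult} and
\eqref{eq:a}, equation \eqref{eq:kkt} holds with $\lambda=\one_I+\tau\hat\lambda$
and $\nu=\one_J+\tau\hat\nu$. For small $|\tau|$, these multipliers are
nonnegative and $h$ is feasible. Thus $h$ is a VE.
\end{proof}

In this instance the losses are integrable and smooth in $h$, with deterministic
gradients. Their distribution functions are jointly continuous, and their
densities are positive near every quantile. These are the regularity conditions
of \citet{sakr}.

\paragraph{\textbf{Proof of part (ii)}}
Choose $L=L_{I,J}$ and sign vectors $y,z$ with $z^\top P_Ly=\xi^*$. Set
\begin{equation}\label{eq:extremal}
x:=P_Ly,\qquad D:=Q\,\Id,\qquad E:=-(Q/\xi^*)\,yz^\top .
\end{equation}
Then $x\ne0$ and $|E_{ij}|=Q/\xi^*\le\min\{G,Q\}$. Moreover
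$B(D+E)x=QB(x-y)$, which is orthogonal to $L$ by the definition of $P_L$.
Lemma~\ref{lem:realize} applies. \qed

\paragraph{\textbf{Proof of part (iii)}}
If $I=\emptyset$, then $P_L$ is a coordinate projection, with norm at most $N$.
Otherwise $L$ consists of the zero-sum vectors supported on
$\cU=\cN\setminus J$, which we may assume is nonempty. In that case
\[
(P_Ly)_i=y_i-w_i\,y(\cU)/w(\cU)\qquad(i\in\cU).
\]
Fix a sign vector $z$. Suppose it has $k$ positive and $m$ negative entries in
$\cU$, and let $\sigma$ be the share of $w(\cU)$ carried by the positive entries.
Then $z^\top P_Ly=\sum_{i\in\cU}(z_i-2\sigma+1)y_i$, whose maximum over sign
vectors $y$ is
\begin{equation}\label{eq:value}
2k(1-\sigma)+2m\sigma .
\end{equation}
Replacing $z$ by $-z$, we may assume that $k\le m$.

If \eqref{eq:value} exceeds $N$, then $m>N/2$ and $k\ge1$. Add the firms of $J$
to $\cU$ with positive signs. This does not decrease $k$ or $\sigma$, and it
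keeps $k<m$, so it does not decrease \eqref{eq:value}. Hence only $\cU=\cN$
matters. There \eqref{eq:value} equals $N+(N-2k)(2\sigma-1)$. For fixed
$k\le N/2$, this is largest at $\sigma=\sigma_k$, which proves the equality in
\eqref{eq:closed}. The upper bound follows from $k\ge1$ and $\sigma_k\le1$. \qed

\section{Step-by-Step Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}
\paragraph{\textbf{Basic projections}}
We recall the representation found in \citet{bental}. Let the columns of
$V\in\R^{N\times d}$ be a basis of $L\ne\{0\}$. Then $P_Ly=Vc$, where
$V^\top BVc=V^\top By$. Solve this system by Cramer's rule and expand both
determinants by the Cauchy--Binet formula. This gives
\begin{equation}\label{eq:basic}
P_Ly=\sum_F\kappa_F\,VV_F^{-1}y_F,\qquad
\kappa_F\propto(\det V_F)^2\prod_{i\in F}b_i,\qquad\sum_F\kappa_F=1,
\end{equation}
where $F$ ranges over the sets of $d$ rows for which $V_F$ is nonsingular. The
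vector $VV_F^{-1}y_F$ is the unique element of $L$ that agrees with $y$ on $F$.

\paragraph{\textbf{Upper bound}}
Let $L=L_{I,J}$ and fix such an $F$. It is disjoint from $J$. Put
$K=\cN\setminus(F\cup J)$. The columns of $A_{IK}$ are independent, since a
dependence would give a nonzero element of $L$ vanishing on $F$. Choose
$I'\subset I$ with $A_{I'K}$ square and nonsingular. If $\|y\|_\infty\le1$, then
$x=VV_F^{-1}y_F$ satisfies $\|x_{K^c}\|_\infty\le1$ and
$x_K=-A_{I'K}^{-1}A_{I'K^c}x_{K^c}$. So $\|x\|_1$ is at most the right side of
\eqref{eq:uniform}. By \eqref{eq:basic}, the same holds for $\|P_Ly\|_1$.

\paragraph{\textbf{Lower bound}}
Let $A_{IK}$ be nonsingular with $K\ne\cN$; the case $K=\cN$ contributes zero.
Take $L=L_{I,\emptyset}$. Set $\beta_i=0$ on $K$, and let $\beta_i=n\to\infty$ on
$K^c$. Then $\kappa_{K^c}\to1$. For a sign vector $y$, it follows that
$\|P_Ly\|_1\to N-|K|+\|A_{IK}^{-1}A_{IK^c}y_{K^c}\|_1$. Maximizing over $y$
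proves \eqref{eq:uniform}.

\paragraph{\textbf{Special systems}}
For one capacity, $|K|=1$ gives $2N-2\ge N$. If $A$ is totally unimodular,
Cramer's rule shows that $A_{IK}^{-1}A_{IK^c}$ has entries in $\{0,\pm1\}$. The
corresponding term is at most $(|K|+1)(N-|K|)\le(N+1)^2/4$.

For nested or disjoint sets, discard repeated sets in $I$, and subtract from each
equation those of its maximal proper subsets in $I$. After deleting the
coordinates in $J$, this describes $L$ by zero-sum conditions on disjoint blocks.
Hence $P_L$ is block diagonal. By \eqref{eq:value}, a zero-sum block of size $n$
contributes at most $2n-2$ to the norm. Each unconstrained coordinate contributes
$1$. The total is at most $\max\{N,2N-2\}=2N-2$. \qed

\section{Step-by-Step Proofs of Theorems~\ref{thm:common}
and~\ref{thm:network}}\label{app:refine}
\paragraph{\textbf{Comparing two equilibria}}
Consider one capacity and two distinct VEs $h,\tilde h$ in a slot, so that $C>0$.
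Slater's condition holds in \eqref{eq:S}. Thus there is a $\lambda\ge0$ with
$\lambda(C-\one^\top h)=0$ such that each $h_i$ minimizes
$u_i(s)+(e_i(h)+w_i\lambda)s$ over $s\ge0$. Define $\tilde\lambda$ likewise.

We may label the VEs so that $x:=h-\tilde h$ and $\mu:=\tilde\lambda-\lambda$
satisfy
\begin{equation}\label{eq:order}
\one^\top x\le0\le\mu .
\end{equation}
Indeed, if the totals differ, the VE with the smaller total has multiplier zero.
If they agree, order the VEs by their multipliers.

Let $E:=\int_0^1\nabla e(\tilde h+\tau x)\,d\tau$, so that
$e(h)-e(\tilde h)=Ex$. If $u_i$ is $Q_i$-strongly convex on $[0,C]$, the two
optimality conditions give $(\mu w_i-(Ex)_i)x_i\ge Q_ix_i^2$. Therefore, whenever
$x_i\ne0$,
\begin{equation}\label{eq:secant}
D_ix_i+(Ex)_i=\mu w_i\qquad\text{for some }D_i\ge Q_i .
\end{equation}

\paragraph{\textbf{Proof of Theorem~\ref{thm:common}}}
Suppose there are two VEs as above. Put $m_i:=\mu w_i-\gamma\one^\top x\ge0$, and
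divide $x$ and $m$ by $\|x\|_1$. Let $\cN_-:=\{i:x_i<0\}$,
$\cN_+:=\cN\setminus\cN_-$, $k:=|\cN_+|$ and $c:=-x(\cN_-)$. By \eqref{eq:order},
$c\ge1/2$.

Since $|E_{ij}-\gamma|\le G$, equation \eqref{eq:secant} gives
$Q|x_i|\le G-m_i$ on $\cN_-$. It gives $Q|x_i|\le G+m_i$ on $\cN_+$, where the
case $x_i=0$ is trivial. Summing,
\begin{equation}\label{eq:two}
Q(1-c)\le kG+m(\cN_+),\qquad Qc\le(N-k)G-m(\cN_-).
\end{equation}
Because $Q>NG$, adding these inequalities shows that $m(\cN_+)>m(\cN_-)$, so
$k\ge1$. The second inequality gives $NG/2<Q/2\le(N-k)G$, so $k<N/2$.

Set $\sigma:=m(\cN_+)/m(\cN)>1/2$. This number is a convex combination of
$w(\cN_+)/w(\cN)$ and $k/N$, both of which are at most $\sigma_k$. Multiply the
inequalities in \eqref{eq:two} by $2(1-\sigma)$ and $2\sigma$, respectively, and
add. The terms in $m$ cancel, leaving
\[
Q\bigl(1+(2\sigma-1)(2c-1)\bigr)\le\bigl(N+(N-2k)(2\sigma-1)\bigr)G\le\xi^*G .
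\]
The left side is at least $Q$, a contradiction. \qed

\paragraph{\textbf{Proof of Theorem~\ref{thm:network}, (ii) implies (i)}}
Suppose there are two VEs, and let $\cU$ be the support of $x$. On $\cU$,
equation \eqref{eq:secant} reads $(\Id+Y)x=\mu v$, where $v_i=w_i/D_i>0$ and
$Y_{ij}=E_{ij}/D_i$. Since $|Y_{ij}|\le\Gamma_{ij}$, every principal submatrix of
$Y$ has spectral radius below one. Hence all principal minors of $\Id+Y$ are
positive. In particular $\Id+Y$ is invertible, so $\mu>0$.

For $k\in\cU$, let $y$ be column $k$ of $(\Id+Y)^{-1}$, extended by zero to
$\cN$. Its entry $y_k$ is a ratio of principal minors, so $y_k>0$. For $i\ne k$
we have $|y_i|\le(\Gamma|y|)_i$. Write $-k$ for $\cN\setminus\{k\}$. The matrix
$(\Id-\Gamma_{-k,-k})^{-1}$ is nonnegative, so
\[
|y_{-k}|\le(\Id-\Gamma_{-k,-k})^{-1}\Gamma_{-k,k}\,y_k
=\frac{\Lambda_{-k,k}}{\Lambda_{kk}}\,y_k .
\]
The equality follows from column $k$ of $(\Id-\Gamma)\Lambda=\Id$. By (ii),
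$\one^\top y\ge0$. Thus the row vector $\one^\top(\Id+Y)^{-1}$ is nonnegative,
and it is nonzero by invertibility. It follows that
$\one^\top x=\mu\one^\top(\Id+Y)^{-1}v>0$, contradicting \eqref{eq:order}.

\paragraph{\textbf{Proof of Theorem~\ref{thm:network}, (i) implies (ii)}}
Let $D=\mathrm{diag}(Q_i)$, and recall that $\Gamma_{ii}\le\rho(\Gamma)$. If
$\rho(\Gamma)\ge1$, let $x$ be a Perron vector of $\Gamma$ and put
$E=-D\Gamma/\rho(\Gamma)$. Then $(D+E)x=0$, and Lemma~\ref{lem:realize} with
$L=\R^N$ contradicts (i).

Now let $\rho(\Gamma)<1$ and $\sum_{i\ne k}\Lambda_{ik}>\Lambda_{kk}$ for some
$k$. Let $Z$ be diagonal, with $Z_{kk}=1$ and all other diagonal entries $-1$.
Define
\[
x(\tau):=(\Id-\tau Z\Gamma Z)^{-1}D^{-1}w,\qquad0\le\tau\le1 .
\]
Then $x(1)=Z\Lambda ZD^{-1}w$, and column $k$ of $Z\Lambda Z$ has a negative sum.
Take $\beta_k=0$ and the other $\beta_i$ so large that $\one^\top x(1)<0$. Since
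$\one^\top x(0)>0$, some $\tau\in(0,1)$ has $\one^\top x(\tau)=0$. The matrix
$E=-\tau DZ\Gamma Z$ satisfies $|E_{ij}|\le G_{ij}$, $E_{ii}\ge-Q_i$ and
$B(D+E)x(\tau)=\one$. Lemma~\ref{lem:realize} with $L=\{x:\one^\top x=0\}$
contradicts (i). \qed

\section{Step-by-Step Proof of Theorem~\ref{thm:se}}\label{app:se}
\paragraph{\textbf{Sufficiency}}
Let $Q>\xi^*G$ and $(C^n,\theta^n)\to(C,\theta)$. The corresponding VEs are
bounded. By continuity of $S$, each of their cluster points is a VE at
$(C,\theta)$. That VE is unique, so the sequence converges to it. Hence
$\Rev-\Cost$ is continuous on the compact set $\mathcal Y$ and attains its
maximum.

\paragraph{\textbf{Necessity: the instance}}
Let $Q\le\xi^*G$. We modify the instance of Lemma~\ref{lem:realize} built from
\eqref{eq:extremal}. Here \eqref{eq:mult} reads
$QB(y-x)=A^\top\hat\lambda-\hat\nu$. Choose $\pi_i\in[i,i+\frac12]$ with
$\pi^\top x\ne0$. Negating $x,y,z,\hat\lambda,\hat\nu$ leaves $E$ unchanged, so
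we may assume that $\pi^\top x>0$.

Fix $\tau_0>0$ so small that $h^0+\tau x\in X(C^0)$ and
$\|\tau x\|_\infty\le\frac14$ for $|\tau|\le3\tau_0$, and that
\[
5\tau_0\|(\hat\lambda,\hat\nu)\|_\infty\le\tfrac12,\qquad
4Q\tau_0\max_ib_i\le1 .
\]
Set $\overline\theta=\tau_0$ and $\theta^0=0$. Define the tariff by
$p_\theta(0)=0$ and
\[
p_\theta'(h)=\pi_i-\theta Qy_i\qquad
\text{for }|h-i|\le\tfrac14,\ i\in\cN .
\]
Extend $p_\theta'$ continuously, affinely between these intervals and by
constants beyond them. It is positive and nondecreasing, because
$\pi_{i+1}-\pi_i\ge\frac12\ge2Q\theta$. Take $a_i$ from \eqref{eq:a}, and
subtract from $r_i$ the convex $C^1$ function
\[
\chi_i(h):=\tfrac Q2\bigl((|h-h_i^0|-\tau_0|x_i|)^+\bigr)^2 .
\]
With $\zeta(\tau):=\operatorname{sign}(\tau)(|\tau|-\tau_0)^+$, we have
$\chi_i'(h_i^0+\tau x_i)=Qx_i\zeta(\tau)$. The result is a $(Q,G)$-instance.

\paragraph{\textbf{Necessity: the equilibria at $C^0$}}
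For $s\in\R$, let $v(s):=-e(h^0)+Qsy$. Then
$-e(h)=v\bigl(z^\top(h-h^0)/\xi^*\bigr)$ for every $h$. Hence the VEs are the
points $S(v(s))$ at which
\[
\Psi(s):=s-z^\top\bigl(S(v(s))-h^0\bigr)/\xi^*
\]
vanishes. By Lemma~\ref{lem:lip}, the subtracted term is $1$-Lipschitz in $s$, so
$\Psi$ is nondecreasing.

For $|\tau|\le3\tau_0$, put $s(\tau):=\tau+\zeta(\tau)-\theta$. Substitution
shows that \eqref{eq:kkt} holds for $h=h^0+\tau x$ and $v=v(s(\tau))$, with
\[
\lambda=\one_I+(\tau+\zeta(\tau))\hat\lambda,\qquad
\nu=\one_J+(\tau+\zeta(\tau))\hat\nu+d .
\]
Here $d_j=b_j\theta Q(y_j-y_1)$ for $j\in J$, and $d_j=0$ otherwise. Since
$|\tau+\zeta(\tau)|\le5\tau_0$ and $|d_j|\le\frac12$, these multipliers are
nonnegative. Therefore $S(v(s(\tau)))=h^0+\tau x$ and
$\Psi(s(\tau))=\zeta(\tau)-\theta$.

The last quantity is negative at $\tau=-3\tau_0$ and positive at $\tau=3\tau_0$.
By monotonicity, all zeros of $\Psi$ lie between $s(-3\tau_0)$ and $s(3\tau_0)$.
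Thus the VEs at $\theta=0$ are the points $h^0+\tau x$ with $|\tau|\le\tau_0$.
For $\theta>0$, the only VE is $h^0+(\tau_0+\theta)x$. Consequently,
\begin{equation}\label{eq:jump}
\lim_{\theta\downarrow0}\Rev(C^0,\theta)-\Rev(C^0,0)=2\tau_0\,\pi^\top x>0 .
\end{equation}

\paragraph{\textbf{Necessity: the leader has no optimum}}
For $\varepsilon>0$, let $M(\varepsilon)$ be the supremum of $\Rev$ over the
decisions with $\max\{\|C-C^0\|_\infty,\theta\}\le\varepsilon$. This function is
bounded and nondecreasing. By \eqref{eq:jump}, its limit $M_0$ at zero exceeds
$\Rev(C^0,0)$. Define $\varpi(0):=0$ and
\[
\varpi(\varepsilon):=\varepsilon+\frac1\varepsilon
\int_\varepsilon^{2\varepsilon}(M(s)-M_0)\,ds .
\]
Then $\varpi$ is continuous and increasing, and
$\varpi(\varepsilon)>M(\varepsilon)-M_0$ for $\varepsilon>0$.

Take $\Cost(C)=\varpi(\|C-C^0\|_\infty)$, and add the fixed fee
$(\varpi(\overline\theta)-\varpi(\theta))/N\ge0$ to the tariff. The VEs do not
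change. With $\Rev$ still denoting revenue before the fee, the leader's objective
equals, up to a constant,
\[
\Rev(C,\theta)-\varpi(\|C-C^0\|_\infty)-\varpi(\theta).
\]
This is strictly below $M_0$ at every point of $\mathcal Y$, including $(C^0,0)$.
It tends to $M_0$ along a suitable sequence converging to $(C^0,0)$. Hence no
maximizer exists. \qed

\end{document}
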